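# Nonparametric Time Series Prediction Under a Memory Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-step prediction of a bounded, stationary, absolutely regular time series under $L_p$ loss, when the fitted predictor may read at most $D$ past values. Meir (2000) bounded the estimation error of structural risk minimization by the square root of a complexity divided by $\mu$, the number of nearly independent blocks in the sample. For every $p>1$ we remove the square root while keeping leading constant one. We further show that $K-1$ lags beyond those used by the models raise the effective sample size from $\mu$ to $K\mu$. Classes controlled only through their pseudo-dimension pay one additional, unavoidable term. A version of the estimator needs no knowledge of the mixing coefficients. Lower bounds determine the minimax trade-off between memory and accuracy up to constants, at every mixing rate for classes of given uniform entropy, and at every finite dependence range for classes of given pseudo-dimension.

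**Keywords:** time series prediction, adaptive model selection, memory size, mixing processes, minimax rates

## 1. Introduction

Finite sample guarantees for learning from a time series usually rest on blocking (Yu, 1994). The sample is cut into stretches long enough to be almost independent, and each stretch counts as one observation. Meir (2000) used this method to extend structural risk minimization to absolutely regular processes, choosing both the complexity of a model and its memory size from the data. Modha and Masry (1998) obtained related results for compactly parametrized classes. Meir left open whether fast rates are possible beyond the quadratic loss, whether the mixing rate must be known, and what the minimax rates are.

Later work lies mostly at two extremes. At one, the fitted predictor has the same memory as the models. Fast rates are then available with a reduced sample size (Steinwart & Christmann, 2009; Hang & Steinwart, 2014), and the reduction can be avoided under additional assumptions (Ziemann et al., 2024; Brock & Nagler, 2026). At the other extreme, the predictor reads the entire record, and for suitable models no mixing is needed (Han, Jana, & Wu, 2021).

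In this work we determine what happens in between. Suppose the models use $d$ lags and the predictor may use $D=d+K-1$. It can then see how each model fared on the last $K-1$ observations, and the training sample need only supply a prior over the models. We show that this makes each training block worth $K$ observations, and that in the worst case it is worth no more. For example, if the mixing coefficients decay like $a^{-r}$, a sample of size $N$ and a memory of order $N^{1/(1+r)}$ give the rate of independent data for uniformly coverable classes. This holds for every $r>0$, with no more memory than Meir's theorem permits. Remarks 2 and 3 contain a detailed comparison with earlier results.

Section 2 formulates the problem. Sections 3 and 4 reduce a class of finite pseudo-dimension to finite lists of functions. Section 5 gives the central bound, for a countable dictionary of predictors. Section 6 presents the oracle inequality for a hierarchy of classes, the lower bounds and the resulting rates. Section 7 lists open questions. The proofs for Section 6 are in the appendix.

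## 2. The problem of prediction with a memory budget

Let $(X_t)_{t\in\mathbb Z}$ be stationary with $|X_t|\le1$, and write $X_i^j=(X_i,\dots,X_j)$. A general bound $B$ is handled by rescaling, which multiplies all losses by $B^p$. A predictor of memory $d$ is a measurable map $f:[-1,1]^d\to[-1,1]$, and its loss is

$$L(f)=\mathbb E\,|X_1-f(X_{1-d}^0)|^p .$$

An estimator $\hat f$ is a predictor computed from $X_1^N$, where $N\ge6$. As in Meir (2000), $L(\hat f)$ is its loss on an independent copy of the process.

*Definition 1.* The coefficient $\beta_a$, $a\ge1$, is the total variation distance between the joint law of $(X_{-\infty}^0,X_a^\infty)$ and the product of its marginals. It is non-increasing in $a$ and at most 1.

We are given classes $\mathcal F_{d,n}$ of predictors of memory $d$, and weights $c_{d,n}\ge0$ with $\sum e^{-c_{d,n}}\le1$. Put $L^*_{d,n}=\inf_{\mathcal F_{d,n}}L$. For measurability we take the classes to be countable. A pointwise separable class may be replaced by a countable dense subclass.

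*Definition 2.* The number $\gamma_{d,n}\in\{1,2,\dots,\infty\}$ is a known bound on the pseudo-dimension of $\mathcal F_{d,n}$, that is, on the VC dimension of the sets $\{(w,u):f(w)\ge u\}$. The number $H_{d,n}\in[\log N,\infty]$ is a known bound on its *uniform entropy*, the logarithm of its covering number at radius $1/N$ in the supremum norm.

Either quantity may be infinite. Meir's hypothesis is $\gamma_{d,n}<\infty$. Classes that depend in a Lipschitz way on a bounded finite-dimensional parameter have $H_{d,n}<\infty$.

Let $N=2\mu_Na_N$, with a block length $a_N$ chosen from the mixing rate. Theorem 6.1 of Meir (2000) gives, for large $N$ and memory sizes $d\le a_N^{1-\epsilon}$,

$$\mathbb EL(\hat f)\le\min_{d,n}\left\{L^*_{d,n}+C\sqrt{\frac{\gamma_{d,n}\log\mu_N+c_{d,n}}{\mu_N}}\right\}+C\mu_N\beta_{a_N/2}.\tag{1}$$

We fix integers $1\le K\le D\le N$. Our estimators have memory $D$ and compete with all classes having $d\le D-K+1$. The bounds involve

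$$\nu_a=\frac{NK}{a+D}\le N,\qquad \bar\beta_a=\sum_{i\ge0:\ 2^ia\le N}\beta_{2^ia},\qquad \operatorname{Log}x=1+\max\{0,\log x\}.$$

We call $\nu_a$ the effective sample size. Note that $x^{-1}\operatorname{Log}x$ is non-increasing.

Throughout, $T=\lfloor N/6\rfloor$, and $p>1$ except in Proposition 6.1. Unless stated otherwise, $C$ and the constants in $\lesssim,\gtrsim,\asymp$ depend only on $p$.

On $[-1,1]^2$ the loss $|x-y|^p$ is Lipschitz in each variable with constant $\lambda=p2^{p-1}$. Put $\eta=(p-1)/(p2^p)$. Then $\eta|x-y|^p\le1$, and

$$y\mapsto e^{-\eta|x-y|^p}\ \text{ is concave on }[-1,1].\tag{2}$$

Indeed, this function is continuously differentiable, and for $y\ne x$ its second derivative has the sign of $\eta p|x-y|^p-(p-1)\le0$.

## 3. A uniform bound for independent samples

We use Sauer's lemma in the following form.

**Lemma 3.1** (Sauer, 1972). *A class of sets of VC dimension at most $\gamma$ has at most $(e(1+k/\gamma))^\gamma$ traces on $k\ge0$ points.*

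The next lemma is a standard relative deviation bound, restricted to a fixed set.

**Lemma 3.2.** *Let $W_1,\dots,W_m$ be independent with law $P$ and empirical measure $P_m$. Let $\mathcal A$ be a countable class of VC dimension at most $\gamma$. For every measurable set $R$,*

$$\mathbb E\sup_{A\in\mathcal A}\big[P(A\cap R)-2P_m(A\cap R)\big]\le\frac{9\gamma}{2m}\left(1+\log\Big(1+\frac{mP(R)}\gamma\Big)\right).$$

**Proof:** By Jensen's inequality we may replace $P$ by the empirical measure of a second sample. Write $u'-2u=\frac32(u'-u)-\frac12(u'+u)$ for each pair of indicators, and exchange the members of each pair according to independent fair signs $\sigma_i$. The left side is then at most

$$\frac1m\,\mathbb E\sup_A\sum_i(3\sigma_i-1)1_{A\cap R}(W_i).$$

Since $\mathbb E\exp\{\frac29(3\sigma_i-1)\}\le1$, the expected supremum over the signs is at most $\frac92$ times the logarithm of the number of traces. Apply Lemma 3.1 to the sample points in $R$, and then Jensen's inequality to their number. □

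## 4. Covering results for mixing processes

We need two standard facts. The first follows from Definition 1, and the second is the coupling lemma of Berbee (1979).

**Lemma 4.1.** *(a) Let $Y$ be a function of $X_{-\infty}^t$ and $Z$ a function of $X_{t+a}^\infty$. Let $Z'$ be a copy of $Z$ independent of $Y$. If $\Phi$ takes values in an interval of length $M$, then $|\mathbb E\Phi(Y,Z')-\mathbb E\Phi(Y,Z)|\le M\beta_a$.*

*(b) Let $W_1,\dots,W_m$ be windows of the process of equal length, each beginning at least $a$ time steps after the preceding one ends. On an enlarged probability space there are independent $W_i^*$, distributed as $W_i$, with $\mathbb P(W_i^*\ne W_i)\le\beta_a$.*

The next lemma adapts the majority-of-three argument of Aden-Ali et al. (2024) to such windows.

**Lemma 4.2.** *Let the windows in Lemma 4.1(b) have law $P$, and let $\mathcal A$ be as in Lemma 3.2. Let $\hat A\in\mathcal A$ be a measurable function of the windows which contains none of them. If $\hat A'$ is an independent copy of $\hat A$, then*

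$$\mathbb EP(\hat A\cap\hat A')\le60\gamma/m+8\beta_a .$$

**Proof:** Put $\varepsilon=\gamma/m$ and $\zeta(w)=\mathbb P(w\in\hat A)$. For $0<s\le1$ let $R_s=\{\zeta>s\}$ and $y=P(R_s)/\varepsilon$. The expected fraction of the $W_i^*$ lying in $\hat A$ is at most $\beta_a$. Lemma 3.2 therefore gives

$$sP(R_s)\le\mathbb EP(\hat A\cap R_s)\le\tfrac92\varepsilon(1+\log(1+y))+2\beta_a .$$

From $1+\log z\le z$ we get $1+\log(1+y)\le\log(9/s)+s(1+y)/9$. Substituting and rearranging,

$$sP(R_s)\le\varepsilon(9\log(9/s)+1)+4\beta_a .$$

The claim follows from $\mathbb EP(\hat A\cap\hat A')=\int\zeta^2dP=\int_0^12sP(R_s)\,ds$. □

Following an idea of Hopkins et al. (2022), we now fit every possible labelling of a sample. Let $\mathcal F$ be an enumerated class of memory $d$ and pseudo-dimension at most $\gamma$. Let $j\ge0$ be such that $m=2^j\gamma$ satisfies $md\le T$, and put $\varepsilon=2^{-j}$.

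In each of the segments $X_1^T$, $X_{2T+1}^{3T}$ and $X_{4T+1}^{5T}$, take $m$ windows $W_i$ of length $d$. The first starts at the beginning of the segment, and successive starting points are $\lfloor T/m\rfloor$ apart. The *pattern* of $f$ in a segment is $(\lfloor(f(W_i)+1)/\varepsilon\rfloor)_{i\le m}$. Represent each pattern that occurs by the first member of $\mathcal F$ having it. The list $\mathcal G_j$ consists of all pointwise medians of three representatives, one from each segment.

**Lemma 4.3.** *We have $\log|\mathcal G_j|\le7\gamma(j+1)$. If $2^j\gamma(a+d)\le T$, then for every $f\in\mathcal F$ there is $g\in\mathcal G_j$, a measurable function of $X_1^{5T}$, with*

$$\mathbb EL(g)\le L(f)+\lambda\,(721\cdot2^{-j}+100\beta_a).$$

**Proof:** A pattern is determined by the $2m/\varepsilon=2\cdot4^j\gamma$ comparisons $f(W_i)\ge-1+l\varepsilon$, $1\le l\le2/\varepsilon$. By Lemma 3.1 each segment has at most $(3e\,4^j)^\gamma$ patterns. This proves the first claim.

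Let $f_1,f_2,f_3$ represent the three patterns of $f$, and let $g$ be their median. Let $P$ be the law of $X_1^d$. Suppose first that the segments are independent. Then the $f_k$ are independent and identically distributed.

Fix $u\ge\varepsilon$. The sets $\{f_k\ge f+u\}$ and $\{f_k<f-u\}$ contain none of the windows of segment $k$, and each ranges over a class of VC dimension at most $\gamma$. Wherever $|g-f|>u$, two of the $f_k$ deviate from $f$ by more than $u$ in the same direction. There are three pairs and two directions, so Lemma 4.2 gives

$$\mathbb EP(|g-f|>u)\le6(60\varepsilon+8\beta_a).$$

Integration over $0\le u\le2$ yields $\mathbb E\|g-f\|_{L_1(P)}\le721\varepsilon+96\beta_a$.

For the actual segments, two applications of Lemma 4.1(a) add at most $4\beta_T\le4\beta_a$. Finally, $L(g)-L(f)\le\lambda\|g-f\|_{L_1(P)}$. □

## 5. Error bounds for a countable dictionary

In this section the time origin is moved to $5T$, so that $X_1^T$ denotes observations not used in Section 4. Let $(g_i)_{i\in I}$ be a countable dictionary of predictors of memory at most $D-K+1$. They may depend measurably on $X_{-\infty}^0$. Let $\pi$ be a fixed probability vector on $I$ with positive entries.

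For a block $z=(x_1,\dots,x_{D+1})$ and $1\le k\le K$, let $\ell_k(i,z)$ be the loss of $g_i$ in predicting $x_{D-K+1+k}$ from the values before it. For a probability vector $v$ on $I$ define

$$Q_v(z)=\sum_iv_i\exp\Big\{-\eta\sum_{k=1}^K\ell_k(i,z)\Big\}\in[e^{-K},1],\qquad\Lambda(v)=-\mathbb E'\log Q_v(Z').$$

Here $\mathbb E'$ integrates over a block $Z'$ of an independent copy of the process. The functional $\Lambda$ is convex. At the point mass $\delta_i$ it equals $\eta KL(g_i)$.

**Lemma 5.1.** *From $v$ and the dictionary one can construct a predictor $f_v$ of memory $D$ with $L(f_v)\le\Lambda(v)/(\eta K)$.*

**Proof:** At step $k$ of a block, let $y_k$ be the average of the predictions of the $g_i$, with weights proportional to $v_i\exp\{-\eta\sum_{l<k}\ell_l(i,z)\}$. By (2), $\exp\{-\eta|x_{D-K+1+k}-y_k|^p\}$ is at least the corresponding average of $e^{-\eta\ell_k(i,z)}$. The product of these averages over $k$ telescopes to $Q_v(z)$.

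Each $y_k$ is a predictor of memory $D-K+k\le D$. Taking logarithms and expectations, and using stationarity, gives $\eta\sum_kL(y_k)\le\Lambda(v)$. Let $f_v=K^{-1}\sum_ky_k$, with each $y_k$ applied to the most recent $D-K+k$ values. Convexity of the loss completes the proof. □

*Remark 1.* Lemma 5.1 combines exponential weighting (Cesa-Bianchi & Lugosi, 2006) with averaging over window lengths, a device used for instance by Han et al. (2021). Its value here is that $\Lambda$ is a logarithmic loss in $v$. The cost of learning $v$ from $\mu$ blocks therefore does not grow with $K$, and the lemma divides that cost by $K$.

We learn $v$ with the Soft-Bayes update of Orseau, Lattimore, and Legg (2017). Under this update a single block can at most halve a weight, which limits the damage done by dependence.

Put $\alpha=N^{-2}$. A *pass* is specified by a spacing $\tau>D$, a length $\mu\ge1$ with $2\mu\tau\le T$, and a number $\omega\in(0,1]$. It also receives *proposals* $u_1,\dots,u_\mu$, where $u_s$ is a probability vector determined by $X_{-\infty}^{s\tau}$. It uses the blocks

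$$Z_s=X_{(s+1)\tau-D}^{(s+1)\tau},\qquad s=1,\dots,\mu .$$

The pass keeps weights on $I\cup\{*\}$, starting from $w_1(i)=\omega\pi_i$ and $w_1(*)=1-\omega$. Let $e_{s,i}=\delta_i$ for $i\in I$, and $e_{s,*}=u_s$. At step $s$ it sets

$$\tilde v_s=\sum_{i\in I\cup\{*\}}w_s(i)e_{s,i},\qquad v_s=(1-2\alpha)\tilde v_s+\alpha u_s+\alpha\pi,$$

$$w_{s+1}(i)=\frac{w_s(i)}2\left(1+\frac{Q_{e_{s,i}}(Z_s)}{Q_{\tilde v_s}(Z_s)}\right).$$

The weights always sum to one. The output $v_s$ is determined by $X_{-\infty}^{s\tau}$.

For the rest of the section, $i^\circ\in I$ is any index determined by $X_{-\infty}^0$, and $h\ge1$ is a number such that $\pi_{i^\circ}\ge e^{-h}$ almost surely. The estimators know neither.

**Lemma 5.2.** *The outputs of a pass satisfy*

$$\frac1\mu\sum_s\mathbb E[\Lambda(v_s)-\Lambda(\delta_{i^\circ})]\le\frac{2(h+\log(1/\omega))}\mu+8\alpha+4\beta_{\tau-D}\min\{K,h+2\log N\}.\tag{3}$$

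*If $\omega=\alpha$, they also satisfy*

$$\frac1\mu\sum_s\mathbb E[\Lambda(v_s)-\Lambda(u_s)]\le12\alpha+4\beta_{\tau-D}\min\{K,2\log N\}.\tag{4}$$

**Proof:** Let $\psi(\rho)=2\log((1+\rho)/2)$, so that $\psi(\rho)\ge\log\rho$. Take $i=i^\circ$ for (3) and $i=*$ for (4), and put $\rho_s(z)=Q_{e_{s,i}}(z)/Q_{v_s}(z)$. Since $w_{\mu+1}(i)\le1$,

$$\sum_s\psi\big(Q_{e_{s,i}}(Z_s)/Q_{\tilde v_s}(Z_s)\big)\le2\log(1/w_1(i)).$$

Moreover $Q_{v_s}\ge(1-2\alpha)Q_{\tilde v_s}$ and $-2\log(1-2\alpha)\le8\alpha$. Hence

$$\frac1\mu\sum_s\psi(\rho_s(Z_s))\le\frac2\mu\log\frac1{w_1(i)}+8\alpha .\tag{5}$$

Let $M=\min\{K,h+2\log N\}$ if $i=i^\circ$, and $M=\min\{K,2\log N\}$ if $i=*$. Because $Q\in[e^{-K},1]$ and $v_s\ge\alpha\pi+\alpha u_s$, we have $\rho_s\le e^M$ everywhere. Thus $\psi(\rho_s)$ lies in $[-2\log2,2M]$, an interval of length at most $4M$.

The function $\rho_s$ is determined by $X_{-\infty}^{s\tau}$, and $Z_s$ begins $\tau-D$ steps later. Lemma 4.1(a) gives

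$$\mathbb E[\Lambda(v_s)-\Lambda(e_{s,i})]=\mathbb E\log\rho_s(Z')\le\mathbb E\psi(\rho_s(Z'))\le\mathbb E\psi(\rho_s(Z_s))+4M\beta_{\tau-D}.$$

Average over $s$ and use (5). For (4), note also that $-2\log(1-\alpha)\le4\alpha$. □

Inequality (4) says that a pass does little harm to its proposals, however few blocks it uses. Lopsided initial weights were used for a similar purpose by Sani, Neu, and Lazaric (2014). Here they allow us to feed the outputs of each spacing into a pass with twice that spacing, so that no spacing has to be selected.

**Theorem 5.1.** *(i) For each $a\ge1$ there is an estimator of memory $D$ such that, for every stationary process and all $i^\circ,h$ as above,*

$$\mathbb EL(\hat f)\le\mathbb EL(g_{i^\circ})+C\left[\frac h{\nu_a}+\beta_a\min\Big\{1,\frac{h+\log N}K\Big\}\right].$$

*(ii) There is one estimator of memory $D$ such that, for every stationary process, all $i^\circ,h$ and all $1\le a\le N$,*

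$$\mathbb EL(\hat f)\le\mathbb EL(g_{i^\circ})+C\left[\frac{h+\log N}{\nu_a}+\bar\beta_a\min\Big\{1,\frac{h+\log N}K\Big\}\right].$$

**Proof:** In both parts $\hat f=f_v$ for a suitable $v$. By Lemma 5.1 it suffices to bound $\mathbb E[\Lambda(v)-\Lambda(\delta_{i^\circ})]/K$. We use $T\ge N/12$ and the elementary inequality

$$\Lambda(v)-\Lambda(\delta_i)\le\log(1/v_i).\tag{6}$$

(i) Let $\tau=a+D$. If $2\tau>T$, then $\nu_a\lesssim K$, and $v=\pi$ works by (6).

Otherwise run one pass with $\mu=\lfloor T/(2\tau)\rfloor$, $\omega=1$ and $u_s=\pi$. Let $v$ be the average of its outputs. Since $\mu K\ge\nu_a/48$ and $\alpha\le1/\nu_a$, the claim follows from (3) and the convexity of $\Lambda$.

(ii) If $T<4D$, take $v=\pi$ as before. Otherwise put $\tau_j=2^{j+1}D$, and let $J\ge0$ be the largest integer with $2\tau_J\le T$.

For $j=0,\dots,J$ run a pass with spacing $\tau_j$, length $\mu_j=2^{J-j}$ and $\omega=\alpha$. Call its outputs $v_{j,s}$. The proposals are

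$$u_{0,s}=\pi,\qquad u_{j,s}=\tfrac12(v_{j-1,2s-1}+v_{j-1,2s})\quad(j\ge1).$$

They are admissible, because $u_{j,s}$ is determined by the observations up to time $2s\tau_{j-1}=s\tau_j$. The last pass has a single output, which we take as $v$.

Write $A_j=\mu_j^{-1}\sum_s\mathbb E\Lambda(v_{j,s})$, so that $A_J=\mathbb E\Lambda(v)$. Since $\tau_j-D\ge2^jD$, inequality (4) and convexity give

$$A_j\le A_{j-1}+12\alpha+4\beta_{2^jD}\min\{K,2\log N\}.\tag{7}$$

Given $a$, let $j\ge0$ be the least integer with $2^jD\ge a$. Then $\tau_j\le4(a+D)$. If $j>J$, then $\nu_a\lesssim K$, and the claim follows from (6) and $v\ge\alpha\pi$.

If $j\le J$, apply (3) to pass $j$ and (7) to all later passes:

$$A_J-\mathbb E\Lambda(\delta_{i^\circ})\le\frac{2(h+2\log N)}{\mu_j}+12(J+1)\alpha+4\min\{K,h+2\log N\}\sum_{l=j}^J\beta_{2^lD}.$$

The last sum is at most $\bar\beta_a$. Also $(J+1)\alpha\le1/N$, and $\mu_jK=K\tau_J/\tau_j\gtrsim\nu_a$ because $\tau_J>T/4$. This proves (ii). □

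## 6. Structural risk minimization with a memory budget

We return to the hierarchy $\mathcal F_{d,n}$. Dropping the subscripts on $\gamma$, $H$ and $c$, define

$$\Delta^{\dim}_{d,n}(a,b)=\frac{\gamma\operatorname{Log}(\nu_a/\gamma)+c}{\nu_a}+\frac{\gamma(a+d)}N+b,$$

$$\Delta^{\rm unif}_{d,n}(a,b)=\frac{H+c}{\nu_a}+b\min\Big\{1,\frac{H+c}K\Big\}.$$

Let $\Delta_{d,n}$ be the smaller of the two. The following is our main result.

**Theorem 6.1.** *Let $p>1$ and $1\le K\le D\le N$.*

*(i) For each $a\ge1$ there is an estimator of memory $D$ such that, for every stationary process in $[-1,1]$,*

$$\mathbb EL(\hat f)\le\inf_{d\le D-K+1,\ n}\big\{L^*_{d,n}+C\Delta_{d,n}(a,\beta_a)\big\}.$$

*(ii) There is an estimator of memory $D$, using no information about the mixing coefficients, such that for every stationary process in $[-1,1]$,*

$$\mathbb EL(\hat f)\le\inf_{d\le D-K+1,\ n}\ \min_{a\le N}\left\{L^*_{d,n}+C\Delta_{d,n}(a,\bar\beta_a)+C\frac{\log N}{\nu_a}\right\}.$$

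The extra term in (ii) is absorbed by $\Delta^{\rm unif}$. It is also absorbed by $\Delta^{\dim}$ if $\operatorname{Log}(\nu_a/\gamma)$ is enlarged to $\operatorname{Log}(N/\gamma)$. An algebraic or exponential bound on $\beta_a$ holds for $\bar\beta_a$ as well, up to a constant depending on the parameters of that bound.

*Remark 2.* To compare with (1), take $a=a_N/2$ and $K=1$, and let $D\le a_N/2$ be the largest memory admitted there. The remainder in (i) is then at most a constant times

$$\frac{\gamma\operatorname{Log}\mu_N+c}{\mu_N}+\beta_{a_N/2}.$$

For the same competitors and the same memory limit, the estimation term of (1) is squared and its mixing term is divided by $\mu_N$. The constant in front of $L^*_{d,n}$ is one, and no convexity is assumed. If instead $D=a_N$ and $K=a_N/2$, the effective sample size is $\nu_a=N/3$.

Unlike Meir's estimator, ours need not belong to one of the classes. Leaving a non-convex class is in general necessary for fast rates, even with independent data (Lee, Bartlett, & Williamson, 1998).

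For the absolute loss the square root remains, but the effective sample size improves in the same way.

**Proposition 6.1.** *For $p=1$ and classes of finite pseudo-dimension, Theorem 6.1(i) holds with $\Delta_{d,n}(a,\beta_a)$ replaced by*

$$\sqrt{\frac{\gamma\operatorname{Log}(\nu_a/\gamma)+c}{\nu_a}}+\frac{\gamma(a+d)}N+\beta_a .$$

We turn to optimality. A *profile* is a sequence $1=b_1\ge b_2\ge\dots\ge0$. For a class $\mathcal F$, let

$$\mathcal R(\mathcal F)=\inf_{\hat f}\ \sup\ \Big[\mathbb EL(\hat f)-\inf_{\mathcal F}L\Big].$$

The infimum is over all estimators of memory $D$, which may know the profile. The supremum is over stationary processes in $[-1,1]$ with $\beta_a\le b_a$ for all $a$.

**Theorem 6.2.** *Let $p>1$, $d\le D\le N$ and $K=D-d+1$. Fix a profile and an integer $a\le N$ with $b_a>0$.*

*(i) For every integer $H\ge1$ there is a class of at most $2^H$ predictors of memory $d$ with*

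$$\mathcal R(\mathcal F)\gtrsim\min\left\{b_a\min\Big\{1,\frac HK\Big\},\ \frac H{\nu_a}\right\}.$$

*(ii) For every integer $\gamma\ge1$ there is a finite class of memory $d$ and pseudo-dimension at most $\gamma$ with*

$$\mathcal R(\mathcal F)\gtrsim\min\left\{b_a,\ \frac{\gamma\operatorname{Log}(b_a\nu_a/\gamma)}{\nu_a}+\frac{\gamma(a+d)}N\right\}.$$

Let $\mathcal R^{\rm unif}$ be the supremum of $\mathcal R(\mathcal F)$ over classes of memory $d$ and uniform entropy at most $H$. Define $\mathcal R^{\dim}$ in the same way for pseudo-dimension at most $\gamma$.

**Corollary 6.1.** *Let $K=D-d+1$.*

*(a) For every profile and every $H\ge\log N$,*

$$\mathcal R^{\rm unif}\asymp\min\left\{1,\ \min_{a\le N}\Big[\frac{H(a+D)}{NK}+b_a\min\Big\{1,\frac HK\Big\}\Big]\right\}.$$

*(b) If the profile equals 1 up to some $a\le N$ and vanishes afterwards, then*

$$\mathcal R^{\dim}\asymp\min\left\{1,\ \frac{\gamma\operatorname{Log}(\nu_a/\gamma)}{\nu_a}+\frac{\gamma(a+d)}N\right\}.$$

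*(c) For every profile, $\mathcal R^{\dim}$ has the same order for all budgets $D\le N$ with $K\ge\operatorname{Log}(N/\gamma)$, and Theorem 6.1(i) attains that order.*

Part (b) with $a=1$ concerns processes whose past and future are independent once a single observation between them is deleted. Even there, a predictor with $D=d$ has an effective sample size of only $N/d$. The link between block length and memory size in (1) is therefore intrinsic. By part (c), logarithmically many spare lags give all the benefit that memory can offer to a worst-case class of given pseudo-dimension.

For uniformly coverable classes the benefit is polynomial. Let $b_a=a^{-r}$ with $r>0$, let $D\ge2d$, and let $\log N\le H\le N$. Optimizing over $a$ in part (a) gives, with constants depending on $p$ and $r$,

$$\mathcal R^{\rm unif}\asymp\frac HN+N^{-r/(1+r)}\min\left\{\frac HD,\Big(\frac HD\Big)^{r/(1+r)}\right\}.\tag{8}$$

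The estimator of Theorem 6.1(ii), with $K=\lceil D/2\rceil$, attains (8) without knowing $r$. The rate $H/N$ of independent data is attainable exactly when

$$D\gtrsim\min\big\{N^{1/(1+r)},\,(N/H)^{1/r}\big\}.$$

Meir takes $a_N\asymp N^{1/(1+s)}$ with $s<r$, so this much memory is admissible in (1) for small $\epsilon$.

As a nonparametric example, let $p=2$ and $\beta_a\le a^{-r}$. Suppose the best predictor of memory $d$ has loss $L_d^*$ and lies in a Hölder ball of smoothness $\sigma$. Take $\mathcal F_{d,n}$ to be a uniform $2^{-n}$-net of the ball, with $c_{d,n}=2\log(dn)+2$. The logarithm of its size is $O(2^{nd/\sigma})$, and $L^*_{d,n}-L_d^*\le4^{-n}$. For $D\ge N^{1/(1+r)}$ and $K=\lceil D/2\rceil$, Theorem 6.1(ii) yields

$$\mathbb EL(\hat f)-L_d^*\le O\big(N^{-2\sigma/(2\sigma+d)}\big)$$

for every $r>0$. This is the optimal rate for independent regression data (Stone, 1982). The corresponding bound (25) of Meir (2000) requires $r>1$ and has less than half this exponent.

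*Remark 3.* The fast rates of Steinwart and Christmann (2009) and Hang and Steinwart (2014) allow weaker notions of mixing, but use a reduced sample size and a variance condition. Those of Alquier, Li, and Wintenberger (2013) require uniform mixing and an additional condition on the loss. Ziemann et al. (2024) avoid the reduction for the square loss on convex or well-specified classes that satisfy a comparison of norms. Brock and Nagler (2026) avoid it under summable $\rho$-mixing, a Bernstein condition, and a comparison of the $L_2$ and supremum norms. These results hold with high probability and concern simpler estimators. Theorem 6.1 holds in expectation and needs none of these additional conditions.

For $K=1$, Theorem 5.1(i) is an online-to-batch conversion in the spirit of Agarwal and Duchi (2013) and Abélès, Clerico, and Neu (2024). With no training data, Lemma 5.1 gives the rate $H/K$. This parallels the bound of Sharan et al. (2018) on the cost of a short memory when the law of the process is known. To our knowledge, the joint dependence on $N$, $K$ and the mixing rate, its adaptive attainment, and the matching lower bounds are new.

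## 7. Concluding remarks

Spare memory can make up for the sample size lost to dependence, and Theorems 6.1 and 6.2 quantify by how much. They also answer Meir's questions about fast rates for $L_p$ losses with $p>1$ and about unknown mixing rates.

Several problems remain. For a general profile and $K<\operatorname{Log}(N/\gamma)$, our bounds on $\mathcal R^{\dim}$ may differ by a factor of up to $\operatorname{Log}(N/\gamma)$. For very slowly decaying coefficients, $\bar\beta_a$ may exceed $\beta_a$ by a logarithmic factor. For $p=1$ we have proved only an upper bound, with a given block length. The lower bounds concern worst-case classes, and the estimators are not computationally efficient in general. Finally, we have kept the assumption that the process is bounded.

## Appendix

**Proof of Theorem 6.1:** Form a dictionary from the zero function, with weight 1, and the following functions for each class with $d\le D-K+1$.

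- If $H<\infty$, include a uniform $1/N$-net of size at most $e^H$. Give each member weight $e^{-c-H}$.
- If $\gamma<\infty$, include every list $\mathcal G_j$ with $2^j\gamma d\le T$, padded with zero functions to length $\lfloor e^{7\gamma(j+1)}\rfloor$. Give each entry weight $e^{-c-8\gamma(j+1)}$.

The total weight is at most 3. Normalize it to obtain $\pi$, and use the estimators of Theorem 5.1. Fix $a$ and $f\in\mathcal F_{d,n}$.

If $H<\infty$, the net contains $g$ with $L(g)\le L(f)+\lambda/N$. Theorem 5.1 with $h=H+c+\log3$ gives the bounds involving $\Delta^{\rm unif}$, since $H\ge\log N$.

If $\gamma<\infty$, let $j\ge0$ be the largest integer with $2^j\gamma\le\min\{\nu_a,T/(a+d)\}$. If there is none, then $\Delta^{\dim}\ge1/12$, and the bound is trivial because $L\le2^p$. Otherwise Lemma 4.3 provides $g\in\mathcal G_j$ with

$$\mathbb EL(g)-L(f)\lesssim\frac\gamma{\nu_a}+\frac{\gamma(a+d)}N+\beta_a .$$

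Apply Theorem 5.1 with

$$h=c+8\gamma(j+1)+\log3\lesssim c+\gamma\operatorname{Log}(\nu_a/\gamma).$$

In part (ii), use also $\beta_a\le\bar\beta_a$. Taking infima completes the proof. □

**Proof of Proposition 6.1:** Use the same dictionary and the time origin of Section 5. Let $\tau=a+D$ and $\mu=\max\{1,\lfloor T/(2\tau)\rfloor\}$. Concatenate the $K$ prediction steps of each of $Z_1,\dots,Z_\mu$. This gives $M=\mu K\gtrsim\nu_a$ steps.

On these steps run the algorithm of Gaillard, Stoltz, and van Erven (2014), whose short analysis we recall. Let $h_i=\log(1/\pi_i)$ and $\eta_i=\min\{1/2,\sqrt{(1+h_i)/M}\}$. Start from $w_i=\pi_i$, and predict by averaging with weights proportional to $\eta_iw_i$. Let $r_i\in[-1,1]$ be half the difference between the weighted average loss and the loss of $g_i$. After each step, multiply $w_i$ by $1+\eta_ir_i$.

The sum of the $w_i$ remains 1. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, the total of the $r_i$ over time is at most $\min\{M,h_i/\eta_i+\eta_iM\}$. By convexity, the cumulative loss exceeds that of $g_i$ by at most $4\sqrt{M(1+h_i)}$.

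The rule used at step $k$ of block $s$ is a predictor of memory at most $D$, determined by $X_{-\infty}^{s\tau}$. When $\mu=1$ it depends only on the dictionary, so $Z_1$ need not be observed. Let $\hat f$ be the average of these $M$ predictors. Lemma 4.1(a), applied to each loss difference, gives

$$\mathbb EL(\hat f)\le\mathbb EL(g_{i^\circ})+4\sqrt{(1+h)/M}+4\beta_a .$$

Lemma 4.3 holds for $p=1$, so we may choose $i^\circ$ as in the preceding proof. □

The lower bounds share one construction. Let $\mathcal S$ be a finite set, and let $\theta$ be uniform on a finite parameter set. For each $\theta$ we are given a function $\varphi_\theta:\mathcal S\to[-1,1]$ and the law of a *script*

$$((S_k,R_k))_{0\le k<m}\in(\mathcal S\times\{\pm1\})^m,\qquad m\le2N .$$

Let $0<q\le1/(2m)$. A *mark* is a script with probability $q$ and is blank otherwise. Define

$$E_k=\inf_y\ \mathbb E\big[|R_k-y|^p-|R_k-\varphi_\theta(S_k)|^p\big].$$

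The prediction $y$ may use $S_k$, the entries of the same script with indices $k-K<l<k$, and $6N$ further marks. Given $\theta$, the script and these marks are independent.

**Lemma A.1.** *Let $K=D-d+1$, and suppose that the $E_k$ are non-negative and not all zero. There are predictors $f_\theta$ of memory $d$, and stationary processes indexed by $\theta$, with the following properties.*

1. *The pseudo-dimension of $\{f_\theta\}$ is at most that of $\{\varphi_\theta\}$.*
2. *Each process has $\beta_u\le2q(m-d-u+1)_+$ for all $u\ge2$.*
3. *Every estimator of memory $D$ has $\mathbb EL(\hat f)-L(f_\theta)\ge\frac q4\sum_kE_k$ for some $\theta$.*

**Proof:** Let $(\xi_t)_{t\in\mathbb Z}$ be independent marks. If $s$ is the latest time in $(t-m,t]$ with a non-blank mark, let $(\bar S_t,\bar R_t)$ be entry $t-s$ of that script. If there is no such time, let $(\bar S_t,\bar R_t)=(*,1)$, where $*$ is a new symbol and $\varphi_\theta(*)=1$.

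We conceal these pairs by additive secret sharing. Regard $\mathbb G=(\mathcal S\cup\{*\})\times\{\pm1\}$ as the product of a cyclic group and the group of signs, with operation $\oplus$. Let $V_t=(V_{t,0},\dots,V_{t,d-1})$ be uniform on $\mathbb G^d$, independently over $t$ and of the marks. Set

$$(C_t',C_t'')=C_t=(\bar S_t,\bar R_t)\oplus\bigoplus_{l=0}^{d-1}V_{t-l,l}.$$

Thus $C''_t=\bar R_t\chi_t$, where $\chi_t$ is the sign component of the key $\bigoplus_lV_{t-l,l}$. Choose $\delta\in(0,1)$ and an injection $\iota$ of the possible pairs $(C'_t,V_t)$ into $[0,1]$. The observed process is

$$X_t=C''_{t-1}\big(1-\delta\,\iota(C'_t,V_t)\big).$$

It is stationary, and $X_t$ determines $(C''_{t-1},C'_t,V_t)$.

The window $X_{1-d}^0$ reveals the key at time 0, and hence $\bar S_0$ and $\chi_0$. Define $f_\theta(X_{1-d}^0)=\chi_0\varphi_\theta(\bar S_0)$, and let $f_\theta$ vanish on windows outside the finite alphabet. Composition with a fixed map and multiplication by a fixed sign function do not increase the pseudo-dimension of a finite class. This proves property 1.

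Now fix a time $u$. The sequence $X_u^\infty$ is a function of $(V_t)_{t\ge u}$ and $(C_t)_{t\ge u-1}$. For $u-1\le t\le u+d-2$, the variable $C_t$ contains the share $V_{u-1,t-u+1}$, which occurs in no other key. These $d$ variables are therefore independent and uniform, given the marks and $(V_t)_{t\ne u-1}$. All later keys are functions of $(V_t)_{t\ge u}$. Consequently,

$$X_u^\infty\ \text{ is a fixed function of }\ (\bar S_t,\bar R_t)_{t\ge u+d-1}\ \text{ and }\ \Omega_u,\tag{9}$$

where $\Omega_u=((V_t)_{t\ge u},(C_t)_{u-1\le t\le u+d-2})$ is independent of the triple consisting of $\theta$, the marks and $(V_t)_{t\le u-2}$.

Let $u\ge2$ and fix $\theta$. The past $X_{-\infty}^0$ is a function of $(\xi_t,V_t)_{t\le0}$. The pairs in (9) involve only marks at times $s\ge u+d-m$. Recompute them with all marks at times $s\le0$ made blank. The resulting future is independent of the past. It differs from the true future with probability at most $q(m-d-u+1)_+$. Applying this bound to both the joint law and the product of the marginals proves property 2.

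For property 3, apply (9) to the test trajectory with $u=1-D$. The window $X_{1-D}^0$ is a function of $\Omega_u$, of $\bar S_0$, and of the pairs at times $-K<t<0$. The noise $\Omega_u$ determines $\chi_0$. Replacing the target $X_1$ by $\chi_0\bar R_0$ changes the excess loss by at most $2\lambda\delta$. After this replacement the task is to predict $\bar R_0$.

If no script is running at time 0, then $f_\theta$ has zero loss. For $0\le k<m$, the running script began at time $-k$ with probability $q(1-q)^k\ge q/2$. On that event, the test window reveals from this script at most $S_k$ and the entries with $k-K<l<k$.

All other information comes from independent noise, from $N+m$ marks of the training trajectory, and from at most $K+m$ earlier marks of the test trajectory. These are at most $6N$ marks, so the conditional excess loss, averaged over $\theta$, is at least $E_k$. The average excess loss is thus at least $\frac q2\sum_kE_k-2\lambda\delta$. Taking $\delta$ small proves property 3. □

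**Proof of Theorem 6.2:** With one exception noted below, we take $m=a+d$ and $q\le b_a/(2m)$. Property 2 then gives $\beta_u\le b_a\le b_u$ for $2\le u\le a$, and $\beta_u=0$ for $u>a$. The processes therefore obey the profile. Note that

$$\nu_a=\frac{NK}{m+K-1}.\tag{10}$$

We shall use the fact that any prediction of a fair sign has expected loss at least 1.

*Part (i).* Choose positive integers $l\le K$ and $\Gamma$ with $l\Gamma\le H$. Let $\theta=(\theta_{i,j})$, $1\le i\le\Gamma$, $0\le j<l$, consist of fair signs. For $0\le j<K$, put $\varphi_\theta(i,j)=\theta_{i,j}$ if $j<l$, and $\varphi_\theta(i,j)=1$ otherwise. A script draws a uniform type $i$ and has entries

$$S_k=(i,\ k\bmod K),\qquad R_k=\varphi_\theta(S_k).$$

The comparator has zero loss, so $E_k\ge0$.

If $q\le\Gamma/(12N)$, the type $i$ is absent from the $6N$ marks with probability at least $1/2$. The preceding $K-1$ entries of the script concern other residues modulo $K$. Hence $E_k\ge1/2$ whenever $k\bmod K<l$. There are at least $ml/K$ such indices $k<m$.

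Take $l=\min\{H,K\}$, $\Gamma=\lfloor H/l\rfloor$ and $q=\min\{b_a/(2m),\Gamma/(12N)\}$. Lemma A.1 gives

$$\mathcal R(\mathcal F)\gtrsim\min\Big\{b_a\frac lK,\ \frac{Hm}{NK}\Big\}.$$

Alternatively, use scripts of length one, with $l=1$, $\Gamma=H$ and $q=\min\{1/2,H/(12N)\}$. Then $\beta_2=0$ and $\mathcal R(\mathcal F)\gtrsim\min\{1,H/N\}$.

By (10), $H/\nu_a\le H(a+d)/(NK)+H/N$. The better of the two classes therefore proves (i).

*Part (ii), the term $\gamma m/N$.* We use the binary search that makes thresholds hard to learn online (Littlestone, 1988). Let $\theta_1,\dots,\theta_\gamma$ be independent and uniform on $\{\pm1\}^m$. A script draws a uniform type $i\le\gamma$ and has entries

$$S_k=(i,\theta_{i,1},\dots,\theta_{i,k}),\qquad R_k=\theta_{i,k+1}.$$

For a word $x$ of length less than $m$, let $\varphi_\theta(i,x)=1$ if $\theta_i\ge(x,1,-1,\dots,-1)$ lexicographically, and $-1$ otherwise. Then $\varphi_\theta(S_k)=R_k$. For fixed $i$ these functions are monotone in $\theta_i$, so no two points of the same type are shattered. The pseudo-dimension is thus at most $\gamma$.

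Let $q=\min\{b_a/(2m),\gamma/(12N)\}$. With probability at least $1/2$ the type is absent from the $6N$ marks, and then $R_k$ is a fair sign given the available information. Hence every $E_k\ge1/2$, and

$$\mathcal R(\mathcal F)\gtrsim\min\{b_a,\gamma m/N\}.\tag{11}$$

This proves (ii) when $b_a\le\gamma m/N$.

*Part (ii), the logarithmic term.* Assume $b_a>\gamma m/N$ and take $q=b_a/(2m)$, so that $Nq>1/2$. We use sparse indicators, as Rakhlin, Sridharan, and Tsybakov (2017) do for independent data. Put $n_0=8b_a\nu_a$, and let $M$ be the least integer $M\ge16$ with $M\log M\ge n_0/\gamma$. Then

$$1/M\gtrsim\min\{1,(\gamma/n_0)\operatorname{Log}(n_0/\gamma)\}.\tag{12}$$

Let $\theta$ be uniform on $\{1,\dots,M\}^\gamma$. To draw a pair, choose $S=(i,j)$ uniformly from $\{1,\dots,\gamma\}\times\{1,\dots,M\}$. Let $R=1$ with probability $3/4$ if $j=\theta_i$, and with probability $1/2$ otherwise. A script begins with $K'=\min\{K,m\}$ independent pairs and continues with period $K$.

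Let $G_1(y)$ and $G_0(y)$ be the expected losses of a prediction $y$ for the biased sign and the fair sign. Both are strictly convex. Their minimizers are some $y^*\in(0,1)$ and $0$, respectively. Hence

$$\kappa=\min_y\big[G_0(y)-G_0(0)+G_1(y)-G_1(y^*)\big]$$

is positive and depends only on $p$. Put $\varphi_\theta(i,j)=y^*1\{j=\theta_i\}$. These functions take two values and are non-zero at exactly $\gamma$ points, so their pseudo-dimension is at most $\gamma$.

Given $\theta$, any $K$ or fewer consecutive entries of a script are independent. Apart from $S_k$, the information in the definition of $E_k$ therefore amounts to a random number of further independent pairs. That number is independent of $\theta$. By (10), its mean is at most

$$(6Nq+1)K'\le8NqK'=4b_aNK'/m\le n_0 .$$

Compare the law of one pair with the law in which coordinate $i$ has no biased point. The Kullback–Leibler divergence is less than $1/(2\gamma M)$. The mutual information between $\theta_i$ and the data is thus at most $n_0/(2\gamma M)\le\frac12\log M$, even given the other coordinates. By Fano's inequality, every guess of $\theta_i$ errs with probability at least $1-\frac12-\log2/\log M\ge\frac14$.

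Let $w_j$ be the posterior probability that $\theta_i=j$. At $S_k=(i,j)$, the posterior excess loss of any prediction is at least $\kappa\min\{w_j,1-w_j\}$. Since

$$\sum_j\min\{w_j,1-w_j\}\ge1-\max_jw_j ,$$

we obtain $E_k\ge\kappa/(4M)$. Lemma A.1 and (12) now give

$$\mathcal R(\mathcal F)\gtrsim\frac{b_a}M\gtrsim\min\Big\{b_a,\ \frac\gamma{\nu_a}\operatorname{Log}\frac{b_a\nu_a}\gamma\Big\}.$$

The better of this class and the class in (11) proves (ii). □

**Proof of Corollary 6.1:** The upper bounds follow from Theorem 6.1(i) for a single class with $c=0$, together with $L\le2^p$.

For the lower bounds, let $x_a$ be increasing with $x_{a+1}\le2x_a$, and let $y_a$ be non-increasing with $y_N\le x_N$. Consider the first index at which $y_a\le x_a$, and its predecessor if it has one. This shows that

$$\max_{a\le N}\min\{x_a,y_a\}\ge\tfrac14\min\Big\{y_1,\ \min_{a\le N}(x_a+y_a)\Big\}.\tag{13}$$

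For (a), use Theorem 6.2(i) with $\lfloor H\rfloor$, and (13) with $x_a=H/\nu_a$ and $y_a=b_a\min\{1,H/K\}$. Since $x_N+y_N\le3H/K$, the term $y_1$ in (13) may be replaced by 1 at the cost of a constant.

For (b), apply the upper bound at $a+1$ and Theorem 6.2(ii) at $a$, noting that $\nu_{a+1}\ge\nu_a/2$.

For (c), the inequalities $1/\nu_a\le(a+d)/(NK)+1/N$ and $K\ge\operatorname{Log}(N/\gamma)$ give

$$\mathcal R^{\dim}\lesssim\min\Big\{1,\ \frac\gamma N\operatorname{Log}\frac N\gamma+\min_{a\le N}\Big[\frac{\gamma(a+d)}N+b_a\Big]\Big\}.$$

The right side does not involve $D$. Theorem 6.2(ii) at $a=1$ matches its first summand, because $\nu_1\le N$. The same theorem and (13), with $x_a=\gamma(a+d)/N$ and $y_a=b_a$, match the second. □
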